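# Limited-move online decision-making in nearly optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online decision-making over $T$ periods with $M$ actions and at most $K$ moves, when an arbitrary path-dependent state and its rewards are accessible only through a simulator. Chen and Goldberg gave an approximation scheme whose runtime is polynomial in $TM$, with a degree that is a tower of $K$ exponentials in $1/\epsilon$. Under the same assumptions, we show that the correct degree is $K+1$. For fixed $K$, our algorithm makes $\tilde O((TM)^{K+1})\,\epsilon^{-O(\sqrt K)}$ simulator calls, and $\Omega((TM)^{K+1})$ calls are necessary even for deterministic systems. For any $\gamma\in(0,1]$, an extra factor $T^{\gamma K}$ replaces the exponent of $1/\epsilon$ by $O(1/\gamma)$, independently of $K$. When rewards remember only the last action, as in dynamic pricing and swing options, the runtime is linear in $T$ for every $K$.

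*Key words:* online decision-making, limited moves, optimal stopping, simulation complexity, multilevel Monte Carlo

## 1. Introduction

A decision-maker (DM) watches an exogenous process for $T$ periods and may intervene in at most $K$ of them, each time choosing one of $M$ actions. The process may be high-dimensional and non-Markovian, and the DM can only simulate it.

**Example 1 (Dynamic pricing).** A manufacturer facing volatile input costs may revise its price a few times per season.

**Example 2 (Swing option pricing).** The holder of a commodity contract may vary the delivered quantity on a few dates of her choice.

In *A new approach to high-dimensional online decision-making* (CG below), Chen and Goldberg prove that such problems admit a polynomial-time approximation scheme. Their Theorem 1 attains relative error $\epsilon$ with probability $1-\delta$ using
$$\big(10TM^2(1+\log(1/\delta))\big)^{E}$$
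simulator calls. Here $E$ is a tower of $K$ exponentials with $1/(\alpha\epsilon)$ at the top, and $\alpha$ is the boundedness constant of Assumption 3 below.

If the future were known, enumeration would take about $(TM)^{K+1}$ reward evaluations. How much more does uncertainty cost? We show that, for fixed $K$, it costs only logarithmic factors and a polynomial in $1/(\alpha\epsilon)$.

### 1.1. Main contributions

The following bounds count simulator calls, for both the value and a policy. Here $\tilde O$ hides logarithmic factors and constants depending on $K$ and $\gamma$.

- **Optimal dependence on the horizon and the action set.** $\tilde O((TM)^{K+1})(\alpha\epsilon)^{-O(\sqrt K)}$ calls suffice, and the factor $(TM)^{K+1}$ is unavoidable.
- **An accuracy exponent independent of $K$.** For each $\gamma\in(0,1]$, $\tilde O(T^{\gamma K}(TM)^{K+1})(\alpha\epsilon)^{-O(1/\gamma)}$ calls suffice.
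- **Linear time for the two examples.** If rewards remember only the last active action, $T(2MK/(\alpha\epsilon))^{O(K)}$ calls suffice.

As in CG, we nest $K$ stopping problems. Even a fast stopping solver, used as a black box, raises the exponent of $1/\epsilon$ at each level of nesting. Our main tool is a solver that *preserves* the accuracy exponent of its reward oracle and multiplies the cost by only about $T^{1+\gamma}$.

### 1.2. Literature review

The closest work is CG; see also Chen (2021). It builds on the stopping algorithm of Goldberg and Chen (2018), whose cost is $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$ and whose journal version is Chen and Goldberg (2026).

Sparse sampling (Kearns et al. 2002) is dimension-free but exponential in $T$. Multilevel methods approach the rate $\epsilon^{-2}$ for fixed $T$ (Syed and Wang 2023). For example, Şen et al. (2026) obtain $O(\epsilon^{-2}\log^{2T-2}(1/\epsilon))$ for Lipschitz nested expectations. These bounds are better than ours for fixed $T$, but grow exponentially with $T$. Cetin et al. (2025) and Zhang and Jaillet (2025) allow many moves, but require packing or convex structure and pay $\exp(\mathrm{poly}(1/\epsilon))$.

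Several of our ingredients are borrowed. Building a martingale from the value of a policy is due to Andersen and Broadie (2004). Estimating differences between accuracy levels is the multilevel idea (Giles 2008), and repeated error halving with variance reduction appears in Sidford et al. (2018). One step uses a constant-depth random tree, as in Broadie and Glasserman (1997). The lower bound adapts the hidden-reward argument of Kearns et al. (2002).

### 1.3. Organization

Section 2 gives the model and Section 3 the stopping tools. Section 4 contains the algorithms and theorems, which Section 5 proves from those tools. Section 6 concludes, and Section 7 proves the tools.

## 2. Model

### 2.1. Formal model description

The model is that of CG. The state $(x_t)_{0\le t\le T}$ starts at a fixed $x_0$, has an arbitrary law, and is unaffected by the DM. Write $x_{[t]}=(x_0,\dots,x_t)$, and similarly for actions. The DM chooses $a_0\in\mathcal A$. At each $t\ge1$, having seen $x_{[t]}$, she chooses an active action $a_t\in\mathcal A$ or the passive action $p^*$, and earns $r_t(a_{[t]},x_{[t]})$. The optimal expected total reward is $\mathrm{OPT}$.

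### 2.2. Assumptions

**Assumption 1 (Limited moves).** At most $K$ of $a_1,\dots,a_T$ are active, where $1\le K\le T$.

**Assumption 2 (The system simulator).** Given $(a_{[t]},x_{[t]})$, one call returns $r_t$ and, if $t<T$, an independent conditional sample of $x_{t+1}$. A call takes time $C\ge1$.

**Assumption 3.** We have $|\mathcal A|=M$, and rewards are non-negative. For a known $\alpha\in(0,1)$, every action sequence satisfies $\alpha\sum_t r_t\le\mathrm{OPT}<\infty$ almost surely.

Only Theorem 4 uses the next assumption. It holds in both examples as formulated in CG, Section 2.2.

**Assumption 4 (Last-action rewards).** The reward $r_t$ depends on $a_{[t]}$ only through $a_t$ and the last active action before $t$. Its dependence on $x_{[t]}$ is arbitrary.

### 2.3. Additional notation

*Cost* counts simulator calls, arithmetic and pointer operations, and uniform random draws. Runtime is therefore at most $C$ times cost. Logarithms are to base 2. The letter $c$ and the constants in $O(\cdot)$ are absolute. An estimator has *error* $\zeta$ if its root-mean-square error is at most $\zeta$. Every call to a procedure uses fresh randomness.

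In Sections 3, 4.1 and 5.1–5.3, total rewards are normalized to lie in $[0,1]$, and costs are expected costs. Section 5.4 removes both conventions.

## 3. Theory and preliminaries

### 3.1. Optimality equations

Let $J^j(a_{[t]},x_{[t]})$ be the optimal conditional total reward, past rewards included, when $j$ moves remain after time $t$. Let $Z_{T+1}$ be the total reward if the DM is passive after $t$. For $t<u\le T$ and $j\ge1$, let
$$Z_u=\max_{a\in\mathcal A}J^{j-1}\big((a_{[t]},p^*,\dots,p^*,a),x_{[u]}\big).$$

**Proposition 1.** We have $\mathrm{OPT}=\max_aJ^K(a,x_0)$ and $J^0=E[Z_{T+1}\mid x_{[t]}]$. For $j\ge1$,
$$J^j(a_{[t]},x_{[t]})=\sup_{t<\tau\le T+1}E[Z_\tau\mid x_{[t]}],\tag{1}$$
where $\tau$ ranges over stopping times.

This follows by conditioning on the next move. It is Proposition 1 of CG, with the extra date $T+1$ standing for no further move.

### 3.2. Optimal stopping with estimated rewards

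Let $(X_t)_{t\ge0}$ be a Markov chain with kernel $P$ on an arbitrary space, such as a space of histories. After at most $T+2$ live states it enters a cemetery, where all functions vanish. For $f\ge0$, put
$$|f|_1=\sup_xE_x\sum_tf(X_t).$$
Let $w(x)\ge1$ be the expected cost of a transition from a live state $x$, and suppose $|w|_1\le G$. For a reward $Z$ with values in $[0,1]$, the optimal value satisfies $V=\max(Z,PV)$.

A *rule* is a randomized procedure that either marks a given state or does not. We write $\pi(x)$ for its marking probability and $\mathrm{cost}_\pi(x)$ for its expected cost. If $\sigma\ge0$ is the first marked time, or the death time if there is none, its *loss* is
$$L(\pi)=\sup_x\big(V(x)-E_xZ(X_\sigma)\big).$$

**Proposition 2.** Let $\zeta,\gamma\in(0,1]$. There is an estimator of $PV(x)$ with error $\zeta$ and expected cost at most $A$ at every $x$. There is also a rule $\pi$ with $L(\pi)\le\zeta$, $|\pi|_1=O(1/\zeta)$ and $|\mathrm{cost}_\pi|_1=O(A/\zeta)$. The bound $A$ is as follows.

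(a) If $Z$ can be read exactly at cost $O(1)$, then $A=O(G\zeta^{-c})$.

(b) Suppose $Z$ can be estimated with any error $\xi\in(0,1]$ at expected cost at most $Q(\xi)$, where $Q\ge G$ and $\xi^\nu Q(\xi)$ is non-increasing for some $\nu\ge c/\gamma$. Then
$$A=O\big(T\log(2T)\,\min\{T,1/\zeta\}^{\gamma}\,Q(\zeta/256)\big).$$

### 3.3. Thinning the decision times

Both Proposition 2 and Theorem 4 discard a decision time when a similar opportunity is very likely to recur.

A *labelling* is a randomized procedure that gives a state one of $h$ ordinary labels, a blank, or a *barrier* $\bot$. The cemetery is a barrier. Thinning with $\rho$ *probes* works as follows. At a state with ordinary label $\ell$, simulate $\rho$ independent continuations, labelling each new state. End each continuation as soon as $\ell$ or $\bot$ appears. The original state is *kept* if at least one probe ends in $\bot$.

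**Lemma 1.** Let $\beta(x)$ be the probability of $\bot$ at a live state $x$, and let $f$ be $w$ plus the expected labelling cost. Let $\tau$ be a stopping time that does not use the probes, and let $\tau^+$ be the first barrier strictly after $\tau$.

(a) Suppose $X_\tau$ has ordinary label $\ell$. Let $\tau'\ge\tau$ be the first time that is a barrier or is kept with label $\ell$. Given the trajectory and labels through $\tau$, the probability that $\tau'$ is a barrier is at most $1/\rho$.

(b) The expected number of kept times in $[0,\tau]$ is at most $\rho h\big(1+E\sum_{t\le\tau}\beta(X_t)\big)$.

(c) Labelling and thinning on $[0,\tau]$ have expected cost $O(\rho h)\,E\sum_{t\le\tau^+}f(X_t)$.

## 4. Algorithm

### 4.1. Subroutines for computing $J^j$

**Subroutine $\mathcal Q^0(\zeta)$.** Average the total reward over $\lceil\zeta^{-2}\rceil$ passive continuations.

**Subroutine $\mathrm{Best}^j(\zeta)$.** For each possible current action, take the median of $O(\log 2M)$ runs of $\mathcal Q^j(\zeta/5)$. Return the largest median and its action.

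**Subroutine $\mathcal Q^j(\zeta)$, $j\ge1$.** Apply the estimator of Proposition 2(b) to (1), with $\mathrm{Best}^{j-1}$ as reward oracle. The reward $Z_{T+1}$ is computed exactly, and the reward at the starting date is set to zero.

### 4.2. Main algorithms

**Algorithm $\mathcal Q_a$ (value).** Return the value given by $\mathrm{Best}^K(\zeta)$ at time 0.

**Algorithm $\mathcal Q_b$ (policy).** Choose $a_0$ by $\mathrm{Best}^K(\zeta)$. While $j\ge1$ moves remain, apply the rule of Proposition 2(b) for (1) to each newly observed history. At the first mark, play the action chosen by $\mathrm{Best}^{j-1}(\zeta)$.

Section 5.4 chooses $\zeta$ and adds rescaling, a cost cap and, for $\mathcal Q_a$, a final median.

### 4.3. Main results: performance and complexity

For $\gamma\in(0,1]$, $\epsilon\in(0,1)$ and a sufficiently large absolute constant $c$, define
$$B_\gamma=2^{cK/\gamma}\,\big(TM\log^2(2TM)\big)^{K+1}\,\min\Big\{T,\frac{2^K}{\alpha\epsilon}\Big\}^{\gamma K}(\alpha\epsilon)^{-c/\gamma}.$$

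**Theorem 1.** Under Assumptions 1–3, for every $\delta\in(0,1)$, algorithm $\mathcal Q_a$ returns $Y$ with
$$P(|Y-\mathrm{OPT}|>\epsilon\,\mathrm{OPT})\le\delta.$$
It makes at most $B_\gamma\log(2/\delta)$ simulator calls and takes time at most $CB_\gamma\log(2/\delta)$.

**Theorem 2.** Under Assumptions 1–3, algorithm $\mathcal Q_b$ makes at most $K$ moves and earns at least $(1-\epsilon)\mathrm{OPT}$ in expectation. Over the entire horizon it makes at most $B_\gamma$ calls and takes time at most $CB_\gamma$.

The first bound of Section 1.1 follows by taking $\gamma=K^{-1/2}$ and using the second entry of the minimum. The second bound uses the first entry.

**Theorem 3.** Let $\epsilon\le1/4$, $\delta\le1/3$ and
$$N=M^{K+1}\binom{T+1}{K+1}\ge\Big(\frac{TM}{K+1}\Big)^{K+1}.$$
For any $\alpha$, even on deterministic systems, the guarantee of Theorem 1 requires at least $N/3$ calls in the worst case. That of Theorem 2 requires at least $N/2-T$ calls.

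**Theorem 4.** Under Assumptions 1–4, there are algorithms with the guarantees of Theorems 1 and 2 in which $B_\gamma$ is replaced by
$$T\Big(\frac{2MK}{\alpha\epsilon}\Big)^{cK}.$$

## 5. Analysis

### 5.1. Analysis of the subroutines

Take $\nu=c/\gamma\ge2$ as in Proposition 2.

**Lemma 2.** The value returned by $\mathrm{Best}^j(\zeta)$ has error $\zeta$, and its action has expected regret at most $2\zeta$. Its cost is at most
$$2^{O((j+1)\nu)}\big(TM\log^2(2TM)\big)^{j+1}\min\{T,1280^j/\zeta\}^{\gamma j}\,\zeta^{-\nu}.\tag{2}$$

*Proof.* We use induction on $j$. Subroutine $\mathcal Q^j(\zeta/5)$ has error $\zeta/5$, directly for $j=0$ and by Proposition 2(b) otherwise. By Lemma 5 in the appendix, the largest deviation among the $M$ medians has root mean square at most $\zeta$. This gives both accuracy claims.

Here $G=O(T)$, so valid cost bounds are
$$\Gamma_0(\zeta)=cTM\log(2M)\zeta^{-\nu},\qquad
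\Gamma_j(\zeta)=cTM\log^2(2TM)\min\{T,1/\zeta\}^\gamma\,\Gamma_{j-1}(\zeta/1280).$$
Each $\zeta^\nu\Gamma_j(\zeta)$ is non-increasing, so Proposition 2(b) applies at the next level with the same $\nu$. Unrolling gives (2). Q.E.D.

### 5.2. Performance guarantee of $\mathcal Q_b$

**Lemma 3.** Algorithm $\mathcal Q_b$ loses at most $(3K+2)\zeta$ and has total cost $O(K\Gamma_K(\zeta)/\zeta)$.

*Proof.* The initial action loses at most $2\zeta$. In each instance of (1), the timing loses at most $\zeta$ and the action at most $2\zeta$. If there is no mark by time $T$, the DM receives $Z_{T+1}\ge0$, which is at least what the rule would receive. These losses telescope by Proposition 1. There are at most $K$ rules and $K+1$ action choices, which gives the cost. Q.E.D.

### 5.3. Last-action rewards

Under Assumption 4, write $r_u(b,a)$ for the reward when $b$ is the last active action and $a$ is the current action. Store the sums $H_b(t)=\sum_{u\le t}r_u(b,p^*)$ with the history, at cost $O(M)$ per step.

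Let $I_{j,b}(x_{[t]})=J^j((b,p^*,\dots,p^*),x_{[t]})\in[0,1]$. Any other action history whose last active action is $b$ gives the same problem, up to a known additive term. In (1) for $I_{j,b}$, we have $Z_{T+1}=H_b(T)$ and
$$Z_u=\max_a\,(D_{b,a}+I_{j-1,a})(x_{[u]}),\qquad D_{b,a}=H_b(u-1)+r_u(b,a)-H_a(u)\in[-1,1].$$

**Lemma 4.** Let $0<\eta\le1/(cK)$. For each $j\le K$ and $b\in\mathcal A$, there is a rule that attaches a payout in $[0,2]$ to each mark and has the following properties from any starting history.

- The expected payout $W_{j,b}$ at the first strictly later mark (zero if none) is within $e_j=O(j\eta)$ of $I_{j,b}$.
- The expected total number of marks is $O(1/\eta)$.
- Simulating a trajectory and running the rule along it costs at most $T(2M/\eta)^{O(j+1)}$.

*Proof.* For $j=0$, mark only date $T+1$ and pay $H_b(T)$.

For $j\ge1$, define one labelling for each $a\in\mathcal A$. A state is a barrier if the $(j-1,a)$ rule marks it. Otherwise its label is the cell of length $\eta$ containing $D_{b,a}$, or blank at date $T+1$. Thin with $\lceil1/\eta\rceil$ probes. Call $a$ *available* at a date $u\le T$ if that date is a barrier or is kept. By Lemma 1(b), the expected number of available pairs $(u,a)$ is at most $n=O(M\eta^{-3})$.

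At each available pair, estimate $D_{b,a}+W_{j-1,a}$ using $\lceil n/\eta^2\rceil$ independent payouts. The expected sum of the squared errors along a trajectory is at most $\eta^2$, so the largest error has mean at most $\eta$. Let $\tilde Z$ be the largest estimate at a date, clipped to $[0,2]$. Set $\tilde Z=0$ if nothing is available, and $\tilde Z=H_b(T)$ at date $T+1$. The pairs (history, $\tilde Z$) form a Markov chain with an exactly readable reward. Let $\tilde V$ be its optimal value. We claim that
$$|P\tilde V-I_{j,b}|\le e_{j-1}+O(\eta).\tag{3}$$

The upper bound holds because $\tilde Z$ is at most $Z+e_{j-1}$ plus the largest estimation error.

For the lower bound, take an optimal time $\tau$ and action $a$ in (1). Stop at $\tau$ if it equals $T+1$ or is a barrier for $a$. Otherwise stop at the time $\tau'$ of Lemma 1(a). If $\tau'$ is not a barrier, $D_{b,a}$ has changed by at most $\eta$. The process $W_{j-1,a}$, replaced by the payout at the next barrier, is a martingale with values in $[0,2]$. Since $\tau'$ is a barrier with probability at most $\eta$, optional stopping gives
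$$E\big[(D_{b,a}+W_{j-1,a})(x_{[\tau']});\ \tau'\text{ not a barrier}\ \big|\ x_{[\tau]}\big]\ge(D_{b,a}+W_{j-1,a})(x_{[\tau]})-4\eta.$$
Clipping at 2 does no harm because $D_{b,a}+W_{j-1,a}\le1+e_{j-1}\le2$. As $\tilde Z\ge0$, this proves (3).

The $(j,b)$ rule generates $\tilde Z$, applies the rule of Proposition 2(a) for the reward $\tilde Z/2$ with loss $\eta$, and pays $\tilde Z$. Thus $e_j\le e_{j-1}+O(\eta)$, and there are $O(1/\eta)$ marks. By Lemma 1(c) and Proposition 2(a), the trajectory cost grows by a factor $(2M/\eta)^{O(1)}$ at each level. Q.E.D.

### 5.4. Proof of the main results

**Proof of Theorems 1 and 2.** We first find the scale of the rewards. If $\mathrm{OPT}=0$, all rewards vanish, so assume $\mathrm{OPT}>0$.

Let $H$ be the best total reward in hindsight on one simulated trajectory. Enumeration finds it at cost $O(2^K(TM)^{K+1})$. Since $EH\ge\mathrm{OPT}$ and $H\le\mathrm{OPT}/\alpha$, we have $P(H\ge\mathrm{OPT}/2)\ge\alpha/2$. Let $U$ be $2/\alpha$ times the largest of $O(\alpha^{-1}\log(2/\epsilon))$ copies of $H$. With probability at least $1-\epsilon/16$,
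$$\mathrm{OPT}/\alpha\le U\le2\,\mathrm{OPT}/\alpha^2.$$
If $U=0$, return zero or make no moves. Otherwise divide all rewards by $U$. On the displayed event, totals lie in $[0,1]$ outside a null set of histories. An additive error $\epsilon_0=\alpha^2\epsilon/4$ then corresponds to a relative error at most $\epsilon/2$.

For the value, take $\zeta=\epsilon_0/4$ and abort a run that exceeds 16 times its expected-cost bound. By the inequalities of Chebyshev and Markov, a run fails with probability at most $3/16$, including failure of the scale estimate. Return the median of $O(\log(2/\delta))$ independent runs.

For the policy, take $\zeta=\epsilon_0/(6K+4)$. Abandon all computation and make no further moves once the cost exceeds $2/\epsilon_0$ times the bound in Lemma 3. The normalized loss is at most $\epsilon_0$. A wrong scale loses at most a further $\epsilon\,\mathrm{OPT}/16$.

In both cases $\min\{T,1280^K/\zeta\}\le\min\{T,2^K/(\alpha\epsilon)\}^{c'}$ for an absolute $c'\ge1$. Running the subroutines with $\gamma/c'$ in place of $\gamma$ and applying (2) gives $B_\gamma$. Q.E.D.

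**Proof of Theorem 3.** Take a constant state. In the null instance, $r_1=1$ and all other rewards are zero. There are
$$\sum_{t=K}^TM^{K+1}\binom tK=N$$
prefixes $a_{[t]}$ with exactly $K$ moves. Choose one uniformly and add 1 to its time-$t$ reward. This raises $\mathrm{OPT}$ from 1 to 2, and Assumption 3 holds in both cases.

Couple the runs on the two instances. With $q$ calls, they differ with probability at most $q/N$. The acceptable value estimates are disjoint, so $q/N\ge1/3$. A good policy must play the hidden prefix with probability at least $1/2$. That prefix is queried or played with probability at most $(q+T)/N$. Q.E.D.

**Proof of Theorem 4.** Use Lemma 4. Estimate each $W_{K,b}(x_0)$ from $\lceil M/\eta^2\rceil$ payouts. The largest estimate has error $O(K\eta)$ as an estimate of $\mathrm{OPT}$, and its action loses $O(K\eta)$.

With $j$ moves left and last action $b$, wait for the first mark of the $(j,b)$ rule. Play the available action with the largest estimate, or any action if none is available. Its true value is at least the payout minus $e_{j-1}$ and the largest estimation error. Without a mark by time $T$, the value $H_b(T)$ is at least the payout. Each move therefore loses at most $e_j+e_{j-1}+\eta$, for a total loss of $O(K^2\eta)$.

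Take $\eta=\epsilon_0/(cK^2)$ and finish as for Theorems 1 and 2. The hindsight value $H$ now costs $O(TKM^2)$ by dynamic programming. Q.E.D.

## 6. Conclusion

For fixed $K$, $\alpha$ and $\epsilon\le1/4$, limited-move decision-making requires $(TM)^{K+1}$ simulator calls up to logarithmic factors, and this is attained with polynomial dependence on $1/\epsilon$. Our absolute constants are large, and we do not claim that the exponent of $1/\epsilon$ is optimal. It remains open whether that exponent can be made independent of $K$ without the factor $T^{\gamma K}$.

## 7. Technical appendix

All costs in this section are expected costs. We begin with a form of the standard median bound.

**Lemma 5.** Let $\hat y$ be the median of $m$ independent estimates of $y$, each with error $\zeta$, where $m\ge5$ is odd. Then
$$P(|\hat y-y|>4\zeta)\le2^{-m},\qquad E\big[(|\hat y-y|-4\zeta)_+^2\big]\le11\zeta^22^{-m}.$$

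*Proof.* A deviation above $z\ge4\zeta$ requires half of the estimates to deviate, so it has probability at most $(2\zeta/z)^m$. Integrate $2z(2\zeta/z)^m$ over $z\ge4\zeta$. Q.E.D.

### 7.1. Proof of Lemma 1

Call a time with label $\ell$ *final* if, on the actual trajectory, a barrier precedes the next $\ell$. Given the past, this has the same probability $u_t$ as the event that a probe from $X_t$ ends in $\bot$.

(a) Let $\mathcal E_t$ be the event that $\tau\le t\le\tau'$ and $t$ has label $\ell$. The time $\tau'$ is a barrier only if some such $t$ is final and not kept. This has probability at most
$$\sum_tE\big[1_{\mathcal E_t}u_t(1-u_t)^\rho\big]\le\frac1\rho\sum_tE\big[1_{\mathcal E_t}(1-(1-u_t)^\rho)\big]\le\frac1\rho.$$
The last step holds because the events "$\mathcal E_t$ occurs and $t$ is kept" are disjoint.

(b) A time is kept with conditional probability at most $\rho u_t$. There are at most $h$ final times between consecutive barriers.

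(c) A probe from $t$ has the same conditional law as the actual trajectory from $t$ to the next equal label or barrier. For a fixed label, these intervals overlap only at endpoints. For $t\le\tau$ they lie in $[0,\tau^+]$. Each time is therefore charged at most $2\rho h$ times. Q.E.D.

### 7.2. Norms and schemes

Put $k=(Z-PV)^+$ and $g=(PV-Z)^+$. Stopping times may use auxiliary randomness that does not anticipate the chain. Since $V=PV+k$,
$$\Delta_x(\tau):=V(x)-E_xV(X_\tau)=E_x\sum_{t<\tau}k(X_t).$$
For $f\ge0$, let $\|f\|_s$ be the least $a$ such that
$$E_x\sum_{t\le\tau}f(X_t)\le a\big(1+\Delta_x(\tau)/s\big)\quad\text{for all }x,\tau.$$
This quantity is subadditive in $f$ and non-decreasing in $s$. Directly from the definition,
$$\|f\|_s\le|f|_1\le(1+1/s)\|f\|_s,\qquad\|\min(k,s)\|_s\le s.\tag{4}$$
If $L(\pi)\le s$, the first mark $\sigma$ of $\pi$ satisfies $\Delta_x(\sigma)\le s$, because $V\ge Z$. Hence
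$$E_x\sum_{t\le\sigma}f(X_t)\le2\|f\|_s.\tag{5}$$

An *$s$-scheme of cost $A$* is a rule $\pi$, together with functions $F$ and $W$, satisfying the following.

- **(S1)** $L(\pi)\le s/2$, $|F-Z|\le s/2$ and $W=P(\pi F+(1-\pi)W)$.
- **(S2)** $\|\pi\|_s\le17$ and $\|(1-\pi)k^2+\pi g^2\|_s\le17s^2$.
- **(S3)** $\|w+\mathrm{cost}_\pi\|_s\le A$. At each state, $F$ and $W$ have unbiased estimators $\hat F,\hat W$ with variance at most $s^2$ and cost at most $A$.

By (S1), $W$ is the expected value of $F$ at the first strictly later mark, and so $|W-PV|\le s$.

We construct an $s_l$-scheme of cost $A_l$ for each $s_l=2^{1-l}$. For $l=0$, take $\pi=F=W=0$ and $A_0=O(G)$.

Now fix $l\ge1$ and write $s=s_l$. Let $\hat F'$ be the reward estimator with error $s/64$, clipped to $[0,1]$, and let $F'$ be its mean. Its cost is at most $Q_l=Q(s_l/64)$. In case (a) of Proposition 2, $F'=Z$ and $Q_l=O(1)$.

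For a rule $q$, let $S^q$ be the best expected reward $F'$ when one may stop only at marks of $q$, or never. Backward induction gives
$$S^q=PS^q+q(F'-PS^q)^+,$$
and shows that auxiliary randomness does not increase this value. The rule $q\equiv1$ satisfies $|S^1-V|\le s/64$.

The construction has three steps. Lemma 6 gives an initial set of stopping opportunities. Lemma 7, applied repeatedly with coarser schemes, reduces their density to an absolute constant. Lemma 8 then builds the $s$-scheme.

### 7.3. The initial rule

Put $\Lambda=T\log(2T)$.

**Lemma 6.** Let $1\le i\le l$, and in case (b) assume $2^l\le2T$. There is a rule $q$ with $S^q\ge S^1-s/64$ and $|q|_1\le2^{O(l)}$. In case (a), $|\mathrm{cost}_q|_1\le2^{O(l)}G$. In case (b),
$$|\mathrm{cost}_q|_1\le\Lambda\big(2^{O(i)}Q_l+2^{O(l)}Q_{l-i}\big).$$

*Proof.* Let $\eta=s/576$. In case (a), label each state by the cell of length $\eta$ containing $Z$, thin with $\lceil1/\eta\rceil$ probes, and mark the kept states. Delaying an optimal stopping time as in Lemma 1(a) loses at most $2\eta$. Parts (b) and (c) of Lemma 1 give the other bounds.

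In case (b), put $r=2^is$. By averaging and Lemma 5, we can estimate $F'$ to within $r$ at cost $O(Q_{l-i}\log2T)$, and to within $\eta$ at cost $O(Q_l\log2T)$. Each estimate fails with probability at most $\eta/(T+2)$. Call these estimates coarse and fine.

First label each state by the cell of length $r$ containing its coarse estimate, and thin with $\lceil1/\eta\rceil$ probes. Call the kept states *anchors*.

Next, for each coarse cell $\ell$, define a second labelling, which begins by running the procedure just described.

- States outside cell $\ell$ are blank.
- Anchors in cell $\ell$ are barriers.
- At other states in cell $\ell$, compute a fine estimate and clip it to the $r$-neighborhood of $\ell$. The label is its cell of length $\eta$.

There are $O(r/\eta)$ fine labels. Thin with $\lceil r/\eta\rceil$ probes. The rule $q$ draws one coarse label at the given state. It marks the state if it is an anchor or is kept by the second thinning for that label.

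Take an optimal time for $S^1$. Unless it is an anchor or the death time, delay it by Lemma 1(a) for the second thinning. Some estimate on the trajectory fails with probability at most $2\eta$. Otherwise there are three outcomes.

- We reach a kept state with the same fine label, and lose at most $3\eta$.
- We reach an anchor in the same coarse cell. This loses at most $3r$ and has probability at most $\eta/r$.
- We die without meeting such an anchor. This has probability at most $\eta$, by Lemma 1(a) for the first thinning.

The expected loss is at most $9\eta=s/64$.

Two applications of Lemma 1(b) give $|q|_1\le2^{O(l)}$. For the cost, apply Lemma 1(c) twice and sum over $\ell$. Transitions and coarse estimates are multiplied by $2^{O(l)}$. A state incurs a fine estimate only in the labelling for its own coarse cell. Fine estimates are therefore multiplied by only $O((r/\eta)^2)=2^{O(i)}$. Q.E.D.

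### 7.4. Compression using a coarser scheme

**Lemma 7.** Let $r=2^is$ with $1\le i\le l$, and let $(\pi,F,W)$ be an $r$-scheme of cost $A$. Suppose a rule $q$ has $\|q\|_r\le n$ and $\|\mathrm{cost}_q\|_r\le a$, where $n\ge1$. Then there is a rule $q'$ with
$$S^{q'}\ge S^q-2^{-i}s/64,\qquad\|q'\|_r\le2^{O(i)},$$
$$\|\mathrm{cost}_{q'}\|_r\le2^{O(i)}\big(a+n\log(2n)(A+Q_l)\big).$$

*Proof.* Put $\eta=2^{-i}s/768$ and $R=F'-W$. By averaging and Lemma 5, at cost $O((r/\eta)^2\log(2n)(A+Q_l))$ we obtain an estimate $\hat R$ such that
$$e:=(|\hat R-R|-\eta)^+\quad\text{has mean at most }\eta/n.$$

At a state, draw independent marks from $\pi$ and $q$, and use the first applicable case.

1. If $\pi$ marks, the state is a barrier and $q'$ marks it.
2. If $q$ does not mark, the state is blank.
3. Compute $\hat R$. If $|\hat R|>4r$, the state is blank, and $q'$ marks it exactly when $\hat R>4r$.
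4. Otherwise the label is the cell of length $\eta$ containing $\hat R$. Thin with $\rho=r/\eta$ probes, and let $q'$ mark the state if it is kept.

Both $h$ and $\rho$ are $2^{O(i)}$. Set $e=0$ where $\hat R$ is not computed.

*Value.* Let $\tau$ be optimal for $S^q$, using only the trajectory and the marks of $q$. If $\tau$ is a barrier or $\hat R_\tau>4r$, stop there, at no loss. If $\hat R_\tau<-4r$, let $\tau'$ be the next barrier. Otherwise take $\tau'$ from Lemma 1(a).

In the last two cases, $W(X_t)$, replaced by $F(X_t)$ at the next barrier, is a martingale by (S1). Thus the expected loss is the expectation of $R(X_\tau)-R^*$. Here $R^*=(F'-F)(X_{\tau'})\ge-r$ if $\tau'$ is a barrier, and $R^*=R(X_{\tau'})$ otherwise. Checking the cases gives
$$R(X_\tau)-R^*\le3\eta+e_\tau+e_{\tau'}+5r\,1\{|\hat R_\tau|\le4r,\ \tau'\text{ is a barrier}\}.$$
The last term has mean at most $5\eta$, and $Ee_\tau\le\eta/n$. Bound $e_{\tau'}$ by the sum of $e_t$ from $\tau$ to the next barrier. By (5), applied from time $\tau+1$, this sum has mean at most $(1+2n)\eta/n$. The total is at most $12\eta=2^{-i}s/64$.

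*Number of marks.* Barriers contribute at most 17 to $\|q'\|_r$. Kept states contribute at most $18\rho h$, by Lemma 1(b). Since $R\le k+r+s/64$, the event $\hat R>4r$ implies $k+e>r$. Its indicator is then at most $(\min(k,r)+e)/r$, which contributes at most 2 by (4).

*Cost.* Apply Lemma 1(c), bounding the stretch from $\tau+1$ to $\tau^+$ by (5). This gives $\|\mathrm{cost}_{q'}\|_r=O(\rho h)\|f\|_r$. Finally, $\|f\|_r$ is at most $O(A+a)$ plus $n$ times the cost of $\hat R$. Q.E.D.

### 7.5. Halving the error

**Lemma 8.** Let $(\pi,F,W)$ be a $2s$-scheme of cost $A$. Suppose a rule $q_0$ has
$$S^{q_0}\ge S^1-s/32,\qquad\|q_0\|_{2s}=O(1),\qquad\|\mathrm{cost}_{q_0}\|_{2s}\le a.$$
Then there is an $s$-scheme $(\pi',F',W')$ of cost $O(A+a+Q_l)$.

*Proof.* Put $\eta=s/16$. Let $q$ make two independent calls to $q_0$ and one to $\pi$, and mark if any of them does. Then $\|q\|_{2s}\le n$ for an absolute constant $n\ge1$. With $S=S^q$ and $b=F'-PS$,
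$$|S-V|\le\eta,\qquad|b-(Z-PV)|\le2\eta.\tag{6}$$
The recursion for $S^{q_0}$ gives
$$V-3s/64\le S^{q_0}\le V-(1-q_0)k+s/64.$$
Hence $(1-q_0)k\le\eta$, and so
$$(1-q)k^2\le\min(k,\eta)^2.\tag{7}$$

*Step 1: estimating $b$.* Let $d=PS-W$, so that $|d|\le3s$. Let $\sigma\ge1$ be the first later mark of $q$. Put $B=F(X_\sigma)$ if the call to $\pi$ marked at $\sigma$, and $B=W(X_\sigma)$ otherwise. Optional stopping gives $W(x)=E_xB$. Therefore
$$d(x)=E_x\max\{F'(X_\sigma)-B,\ W(X_\sigma)-B+d(X_\sigma)\}.\tag{8}$$

Set $d_0=-3s$ on live states. Obtain $d_j$ by substituting $d_{j-1}$ on the right of (8) and clipping to $[-3s,3s]$. By induction $d_j\le d$. Moreover, $d-d_j$ is at most $6s$ times the probability that the optimal policy for $S$, started at time 1, passes $j$ marks without stopping. Indeed, where that policy stops, the maximum in (8) is unchanged by lowering $d$. The optimal stopping time has $\Delta\le2\eta\le s$, so it sees at most $2n$ marks on average. Thus $d-d_j\le12ns/j$.

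The integrand defining $d_j$ has absolute value at most $O(s)+g(X_\sigma)$ when $\pi$ marked, and at most $O(s)+k(X_\sigma)$ otherwise. Since $\sigma$ comes no later than the first mark of $\pi$, (S2) and (5) bound its second moment by $O(s^2)$.

Estimate $d_j$ by the clipped average of $m$ independent copies of this integrand. In each copy, estimate $d_{j-1}$ recursively, and estimate $F',F,W$ by averages of $m$ samples. By Minkowski's inequality, each level adds $O(s/\sqrt m)$ to the error. Choose $j$ and then $m$ as large absolute constants. This gives an estimator $\hat b$ of $b=F'-W-d$ with error $\eta/n$. By (5), its cost is $O(A+a+Q_l)$. Write $e=|\hat b-b|$.

*Step 2: the new rule.* Let $\phi(y)=\min(1,y^+/\eta)$. The rule $\pi'$ first calls $q$. If $q$ marks, it computes $\hat b$ and marks with probability $\phi(\hat b)$. Its cost satisfies $\|w+\mathrm{cost}_{\pi'}\|_s=O(A+a+Q_l)$.

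Let $\sigma'\ge0$ be its first mark. From $S=PS+qb^+$ we get
$$S(x)-E_xF'(X_{\sigma'})=E_x\sum_{t\le\sigma'}(qb^+-\pi'b)(X_t).$$
For $\lambda\in[0,1]$, the map $y\mapsto y^+-\lambda y$ is 1-Lipschitz. Also $y^+-\phi(y)y\le\eta\phi(y)$. It follows that $qb^+-\pi'b\le\eta\pi'+q\eta/n$. Put $L_x=V(x)-E_xZ(X_{\sigma'})$, which is at least $\Delta_x(\sigma')$. Then
$$L_x\le2\eta+\eta+\eta(1+L_x/s).$$
Thus $L_x\le4s/15$, and (S1) holds with $W'$ defined by its recursion.

*Step 3: property (S2).* We have $\pi'\le qb^+/\eta+q/n$. By (6), $E_x\sum_{t<\tau}qb^+=S(x)-E_xS(X_\tau)\le\Delta_x(\tau)+2\eta$. Therefore
$$E_x\sum_{t\le\tau}\pi'(X_t)\le1+\frac{\Delta_x(\tau)+2\eta}{\eta}+1+\frac{\Delta_x(\tau)}s=4+\frac{17\Delta_x(\tau)}s,$$
so $\|\pi'\|_s\le17$.

By (6), $\phi(\hat b)<1$ implies $k\le\min(k,3\eta)+e$, and $\phi(\hat b)>0$ implies $g\le2\eta+e$. Together with (7), this gives
$$(1-\pi')k^2+\pi'g^2\le3\min(k,3\eta)^2+8\eta^2\pi'+4q\eta^2/n^2.$$
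By (4), the norm $\|\cdot\|_s$ of the right side is at most $9\eta s+140\eta^2\le17s^2$. These bounds do not depend on $n$, so the constants in (S2) do not grow with $l$.

*Step 4: estimating $W'$.* Now let $\sigma'\ge1$ be the first later mark of $\pi'$. Along the trajectory, let $I'_t$ be the marks of $\pi'$ and $I_t$ independent marks of $\pi$. With fresh estimates at each marked state, put
$$Y=\sum_{t=1}^{\sigma'}\xi_t,\qquad\xi_t=I'_t(\hat F'-\hat W)(X_t)-I_t(\hat F-\hat W)(X_t).$$
By (S1), $W(X_t)+\sum_{u=1}^t\pi(F-W)(X_u)$ is a martingale. Stopping it at $\sigma'$ shows that $E_xY=W'(x)-W(x)$.

The term $\xi_t$ equals $(I'_t-I_t)(Z-PV)(X_t)$, plus an error whose conditional second moment is $O(s^2)(\pi+\pi')(X_t)$. Hence $E[\xi_t^2\mid X_t]=O(v(X_t))$, where
$$v=s^2(\pi+\pi')+(2-\pi-\pi')k^2+(\pi+\pi')g^2.$$
Property (S2) for both rules gives $\|v\|_s=O(s^2)$. Also $|\xi_t|\le s(I_t+I'_t)+\xi_t^2/s$. By (5), from every starting state,
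$$E\sum_t\xi_t^2=O(s^2),\qquad E\sum_t|\xi_t|=O(s),$$
with both sums running to $\sigma'$. The Markov property then gives
$$EY^2\le E\sum_t\xi_t^2+2E\sum_t|\xi_t|\sum_{u>t}|\xi_u|=O(s^2).$$

Again by (5), a sample of $Y$ costs $O(A+a+Q_l)$. An average of $O(1)$ copies of $\hat W(x)+Y$ is unbiased for $W'(x)$ and has variance at most $s^2$. This proves (S3). Q.E.D.

### 7.6. Proof of Proposition 2

Choose an integer $i_0\in[1,l]$. Start from a rule $q$ with $S^q\ge S^1-s/64$, $|q|_1\le n$ and $|\mathrm{cost}_q|_1\le a$. Apply Lemma 7 with
$$i=i_0,\ \lfloor i_0/2\rfloor,\ \lfloor i_0/4\rfloor,\ \dots,\ 1,$$
using the $s_{l-i}$-scheme at stage $i$. The scale decreases, so each norm bound carries over to the next stage. The additional losses sum to at most $s/64$, and the last rule has $\|\cdot\|_{2s}=O(1)$. Lemma 8 therefore applies.

At each stage $i$ after the first, the incoming rule has norm $2^{O(2i+1)}=2^{O(i)}$. The indices from stage $i$ onward sum to at most $2i$, so the product of their cost multipliers is also $2^{O(i)}$. Hence, for an absolute $c_1$,
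$$A_l\le\sum_{i=1}^{i_0}2^{c_1i}A_{l-i}+2^{c_1i_0}\big(a+n\log(2n)(A_{l-i_0}+Q_l)\big).\tag{9}$$

*Case (a).* Take $i_0=l$ and start from Lemma 6. The last term of (9) is at most $2^{O(l)}G$. Induction gives $A_l=O(2^{cl}G)$ for a large enough absolute $c$.

*Case (b).* Put $\mu=\min\{2T,2^l\}$ and $i_0=\lceil\gamma'\log\mu\rceil$, where $\gamma'\in(0,1]$ is fixed below. If $2^l>2T$, start from $q\equiv1$. Otherwise start from Lemma 6 with $i=i_0$. In both cases we may take $n\le\min\{T+2,\mu^{O(1)}\}$. So (9) gives an absolute $c_2\ge1$, independent of $\gamma'$, such that
$$A_l\le\sum_{i=1}^{i_0}2^{c_2i}A_{l-i}+\mu^{c_2}\big(A_{l-i_0}+\Lambda Q_{l-i_0}\big)+E_l,\qquad E_l:=2^{c_2i_0}\Lambda Q_l.$$

Set $E_0=\Lambda Q_0\ge G$ and $\gamma'=\gamma/c_2$. Take the constant $c$ in the proposition large enough that $\nu\ge(c_2+3)/\gamma'$. Since $i_0$ is non-decreasing in $l$, the hypothesis on $Q$ gives $E_{l-i}\le2^{-\nu i}E_l$. Moreover,
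$$\sum_{i\ge1}2^{(c_2-\nu)i}\le\tfrac17,\qquad\mu^{c_2}2^{-\nu i_0}\le\mu^{-3}\le\tfrac18.$$
Choose an absolute $D\ge2$ with $A_0\le DE_0$. By induction,
$$A_l\le\Big(\frac D7+\frac{D+1}8+1\Big)E_l\le DE_l=O(\mu^\gamma\Lambda Q_l).$$

Finally, in either case choose $l$ with $\zeta/4<s_l\le\zeta/2$. Then $2^l<8/\zeta$, and in case (b) $Q_l\le Q(\zeta/256)$. The estimator $\hat W$ of the $s_l$-scheme has error at most $2s_l\le\zeta$ for $PV$. The claims about the rule follow from (S1)–(S3) and (4). Q.E.D.

## References

Andersen L, Broadie M (2004) Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science* 50(9).

Broadie M, Glasserman P (1997) Pricing American-style securities using simulation. *Journal of Economic Dynamics and Control* 21.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

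Chen Y (2021) PhD thesis, Cornell University.

Chen Y, Goldberg DA (CG) A new approach to high-dimensional online decision-making. Working paper, Cornell University.

Chen Y, Goldberg DA (2026) Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, doi:10.1287/stsy.2024.0075.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Şen B, Hu Y, Kuhn D (2026) Multistage conditional compositional optimization. arXiv:2604.14075.

Sidford A, Wang M, Wu X, Ye Y (2018) Variance reduced value iteration and faster algorithms for solving Markov decision processes. *Proceedings of SODA*.

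Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
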